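# The Shape-Dependent Phase Transition of Kronecker Compressed Smooth Sparse Decomposition

Claude

*Autonomous unpublished manuscript*

Image-based inspection can be made cheaper by compressing each mode of an image and separating the anomaly from the smooth background directly in the compressed data. The basic design question is how far one may compress. Known sharp answers concern unstructured measurements or randomly scattered supports, whereas a defect occupies a definite region. We determine the exact critical compressive ratio of Kronecker Compressed Smooth Sparse Decomposition (KronCSSD) with Gaussian sensing matrices and random anomaly signs. The result holds for every tensor order, every allocation of measurements among the modes, and every anomaly region built from finitely many grid cells. The threshold depends on the shape of the region and in general differs from the Donoho–Tanner threshold. It is given by a finite-dimensional variational formula involving only weighted least-squares energies and leverage scores. We prove this formula for a general class of deterministic, inhomogeneous sensing subspaces and evaluate it for a rectangular defect.

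*Key words*: anomaly detection; Kronecker compressive sensing; phase transition; leverage scores; smooth sparse decomposition.

## 1 Introduction

Inspection cameras and satellites produce more data than can conveniently be transmitted. Their images often consist of a smooth background and a localized anomaly, such as a scratch or a solar flare. Mou and Shi (2022) proposed to recover both components from compressed data by one convex program. Their method for images, KronCSSD, uses one sensing matrix per mode. They recommend fixing the proportions among the modes and operating at the compressive ratio where the error curve changes abruptly. Their guarantees cover one-dimensional signals, up to unspecified constants, and they leave the theory of KronCSSD open.

Kronecker sensing has mainly been analyzed through sufficient conditions. Duarte and Baraniuk (2012) bounded its restricted isometry constants. Dasarathy et al. (2013) obtained sketch sizes within logarithmic factors of optimal for matrices with sparse rows and columns. Adcock et al. (2017) showed, in another setting, that structured sensing is sensitive to the location of the support.

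Exact thresholds are known for Gaussian matrices (Donoho & Tanner, 2009; Amelunxen et al., 2014) and for matrices with independent entries (Bayati et al., 2015; Oymak & Tropp, 2018). The closest result is that of Z. Chen et al. (2026). They establish the Donoho–Tanner threshold for a uniformly random support with random signs, provided that the columns of the centered row-space projection have $\ell_4$ norm $O(N^{-1/4})$. Two obstacles remain in the imaging problem:

(i) Kronecker matrices violate this condition, because pixels in a common row or column are too strongly coupled.

(ii) For a fixed anomaly region, the Donoho–Tanner threshold is the wrong answer, so a different law has to be found.

In this paper, we find that law. The squared norm of the best dual certificate converges to a variational quantity $\Gamma$. Recovery succeeds when $\Gamma<1$ and fails when $\Gamma>1$.

The proof draws on several earlier ideas. Bayati et al. (2015) and Z. Chen et al. (2026) construct certificates by an iteration, and the latter also smooth the signs. Our iteration is of the divergence-free type of Ma and Ping (2017) and Rangan et al. (2019). Graph expansions for such iterations were developed by Dudeja et al. (2023), Wang et al. (2024) and Gorini et al. (2026). We prove a version that holds at every individual pixel, since one exceptional row can destroy exact recovery.

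Section 2 states the results, Section 3 works out three cases, and Section 4 concludes. The proofs are in Section 5.

## 2 Phase Transition Framework

Let $y=m+a\in\mathbb R^N$ be a vectorized $n_1\times\dots\times n_d$ tensor with background $m=B\theta$ and anomaly $a$. We observe $y'=Ay+e$, where $\|e\|_2\le\epsilon_1$ and $A=A_1\otimes\dots\otimes A_d$. With the identity as anomaly basis, KronCSSD is

$$\min_{\hat\theta,\hat a}\ \|\hat a\|_1\quad\text{s.t.}\quad\|A(B\hat\theta+\hat a)-y'\|_2\le\epsilon_1.\tag{1}$$

The matrices $A_k\in\mathbb R^{p_k\times n_k}$ are independent, with independent $N(0,1/n_k)$ entries. The order $d$ is fixed, $n_k\asymp n\to\infty$, and $p_k/n_k\to\delta_k\in(0,1)$. The compressive ratio is $\prod_k\delta_k$.

Sections 2.1–2.3 answer three questions in turn:

(i) How is the shape of an anomaly described?

(ii) Which quantity decides recovery?

(iii) Where is the transition of Problem (1)?

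Throughout, $1_E$ is the coordinate projection onto $E$, and $Z$ is a standard normal variable with density $\varphi$. The constants $c,C>0$ do not depend on $N$.

### 2.1 The set of smooth plus patterned sparse signals

**Definition 2.1.** *Anomaly pattern.* Partition the indices of each mode into a fixed number of classes with positive rational limiting frequencies. The products of these classes are the *cells* $I_\alpha$, with limiting densities $\pi_\alpha$. The support $S$ of $a$ is the union of a fixed nonempty proper family of cells, and $T=S^c$. The signs $\xi$ of $a_S$ are independent, uniform and independent of $A$. The magnitudes are arbitrary. ∎

Intervals as classes give every finite union of grid boxes. Residue classes give periodic textures.

**Definition 2.2.** *Admissible background.* An orthonormal basis $U\in\mathbb R^{N\times r}$ of the range of $B$ satisfies

$$r=o(n),\qquad\max_i\|U^\top e_i\|_2^2=O(\log^{-2}N),\qquad U^\top1_TU\succeq cI.\qquad∎$$

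The first two conditions hold for tensor B-splines with fixed knots. The third says that no background can hide inside the anomaly region.

### 2.2 The threshold of a general sensing subspace

For a subspace $L\subset\mathbb R^N$ and $b\in\mathbb R^S$, define

$$\mathcal N(b)=\min\{\|v_T\|_\infty:v\in L,\ v_S=b\},\qquad L_0=\{v\in L:v_S=0\},$$

with $\min\emptyset=\infty$. By convex duality, $a$ minimizes the $\ell_1$ norm on $a+L^\perp$ if and only if $\mathcal N(\xi)\le1$.

In this subsection $L$ is deterministic. The cells may be any partition into a fixed number of sets with positive limiting densities. Let $\Pi$ and $P$ be the orthogonal projections onto $L$ and $L_0$. Let $\mathcal D$ consist of the diagonal matrices that are constant on cells, with values independent of $N$. A sequence of matrices is *flat* if its operator norms are bounded and its largest absolute entry tends to zero.

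**Definition 2.3.** *Regular subspaces.* The sequence $L$ is regular if:

(R1) every fixed product of copies of $\Pi$ and members of $\mathcal D$ equals a member of $\mathcal D$ plus a flat sequence;

(R2) $\Pi_{SS}\succeq cI$;

(R3) $c\le P_{ii}\le1-c$ for $i\in T$, and $|P_{ij}|\le C\log^{-2}N$ for $i\ne j$. ∎

Condition (R1) is modeled on the generalized invariance of Wang et al. (2024), but it requires no rate of decay.

**Definition 2.4.** *Threshold functional.* Let $w$ be a positive weight on $T$ that is constant on cells and independent of $N$. Put $\|v\|_w^2=\sum_{i\in T}w_iv_i^2$. The least-squares energy and the leverage scores are

$$Q_N(w)=\frac1N\sum_{j\in S}\ \min_{v\in L,\ v_S=e_j}\|v\|_w^2,\qquad\ell_i(w)=\max_{0\ne v\in L_0}\frac{w_iv_i^2}{\|v\|_w^2}.$$

Write $Q(w)$ for the limit of $Q_N(w)$, and $\ell_\alpha(w)$ for the limit of $\ell_i(w)$ with $i\in I_\alpha$. For $\ell\in(0,1)$, define $z$ by $\Pr(|Z|>z)=\ell$ and set

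$$\omega(\ell)=(1-\ell)\Big(\frac{2\varphi(z)}{z\ell}-1\Big).$$

The threshold functional is

$$\boxed{\ \Gamma=\sup_w\ \frac{Q(w)}{\sum_{I_\alpha\subset T}\pi_\alpha w_\alpha\,\omega(\ell_\alpha(w))}\ }\tag{2}$$

∎

The function $\omega$ is the product of $\Pr(|Z|\le z)/z$ and $\mathbb E[\,|Z|-z\mid|Z|>z]$. Both factors decrease in $z$, so $\omega$ increases from $0$ to $2/\pi$.

**Theorem 2.1.** *If $L$ is regular, then the limits in Definition 2.4 exist, $\Gamma<\infty$, and $\mathcal N(\xi)^2\to\Gamma$ in probability.* ∎

Theorem 2.1 evaluates a large random linear program through least squares, with one scalar weight per cell. Appendix A contains the proof.

### 2.3 The threshold of KronCSSD

For Problem (1), the relevant subspace is $L=\operatorname{row}(A)\cap\operatorname{range}(B)^\perp$.

The spectral distribution of $A_S^\top A_S$ has a deterministic limit, because its moments are sums of products of modewise Wishart traces. Let $\mathcal I$ be the set of $\delta\in(0,1)^d$ for which this limit has no atom at zero. Increasing the coordinates of $\delta$ preserves membership in $\mathcal I$.

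**Theorem 2.2.** *Assume Definitions 2.1 and 2.2.*

*(i) If $\delta\notin\mathcal I$, then $\mathcal N(\xi)\to\infty$ in probability.*

*(ii) If $\delta$ is interior to $\mathcal I$, then the limits in Definition 2.4 exist in probability, are deterministic and do not depend on $B$. With $\Gamma(\delta)$ given by (2), $\mathcal N(\xi)^2\to\Gamma(\delta)$ in probability.*

*(iii) In case (ii), $\Gamma(\lambda\delta)\le\Gamma(\delta)/\lambda$ whenever $\lambda\ge1$ and $\lambda\delta\in(0,1)^d$.* ∎

Theorem 2.2 needs no assumption on the conditioning of $A_S$. It is proved in Appendix B. We set $\Gamma=\infty$ outside the interior of $\mathcal I$.

**Theorem 2.3.** *Assume Definitions 2.1 and 2.2. Fix an allocation $\delta^0\in(0,1]^d$ with $\max_k\delta^0_k=1$, and let*

$$\lambda_*=\inf\{\lambda\in(0,1):\Gamma(\lambda\delta^0)<1\},$$

*with $\lambda_*=1$ if the set is empty. Let $\delta=\lambda\delta^0$ with $0<\lambda<1$. The following hold with probability tending to one, simultaneously for all $\theta$ and all anomaly magnitudes.*

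*(i) If $\lambda>\lambda_*$, every solution of (1) satisfies*

$$\|\hat a-a\|_2+\|B\hat\theta-m\|_2\le C\sqrt N\,\epsilon_1.$$

*In particular, both components are recovered exactly when $\epsilon_1=0$.*

*(ii) If $\lambda<\lambda_*$ and $\epsilon_1=0$, then $(\theta,a)$ is not a solution of (1).* ∎

The critical compressive ratio is therefore $\lambda_*^d\prod_k\delta_k^0$. Appendix C contains the proof.

### 2.4 Discussion

#### 2.4.1 Selecting the compressive ratio and the allocation

The infimum of the achievable compressive ratios is $\inf\{\prod_k\delta_k:\Gamma(\delta)<1\}$. An admissible background has no effect on this value. In the present regime, the measurements should thus be allocated according to the shape of the anomaly rather than the smoothness of the background.

Exact recovery passes to restrictions of $a$. The critical ratio of a curved region therefore lies between those of inscribed and circumscribed unions of cells.

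#### 2.4.2 Scope

The results use random signs and anomalies that occupy a positive fraction of the image. They do not cover anomalies of constant sign, overlapping spline bases for the anomaly, or the critical point $\lambda=\lambda_*$. The noise bound is not claimed to be optimal.

## 3 Case Study

The three cases below are analytical. Decimals are rounded values of the displayed formulas.

### 3.1 One-dimensional signals

Let $d=1$, let $S$ have density $\rho<\delta$, and use the two cells $S$ and $T$. Put

$$o=\frac\rho{1-\rho},\qquad l=\frac{\delta-\rho}{1-\rho},\qquad b=\frac{1-l}l.\tag{3}$$

Here the leverage is $l$ and $Q(1)=\rho b$ (see Appendix H), so $\Gamma=ob/\omega(l)$. The equation $\Gamma=1$ reads

$$\frac{\rho}{1-\rho}=\frac{2\varphi(z)}z-l,\qquad l=\Pr(|Z|>z).$$

This is the Donoho–Tanner curve, which we denote by $\delta=\delta_{\rm DT}(\rho)$.

### 3.2 A rectangular defect

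**Corollary 3.1.** *Let $d=2$ and $S=S_1\times S_2$, where $S_k$ has density $\rho_k<\delta_k$. Define $o_k,l_k,b_k$ by (3). Then*

$$\Gamma=\sup\frac{o_1o_2\,(w_1b_2+w_2b_1+b_1b_2)}{o_1w_1\,\omega(x_1l_2)+o_2w_2\,\omega(x_2l_1)+\omega(y_1l_2+y_2l_1-l_1l_2)}.\tag{4}$$

*The supremum is over $x_k,y_k\in(0,1)$ with $\rho_kx_k+(1-\rho_k)y_k=\delta_k$, and $w_k=\dfrac{x_k(1-y_k)}{(1-x_k)y_k}$.* ∎

The proof is in Appendix H. Letting one $x_k$ tend to one shows that each mode must meet its own one-dimensional threshold. A square covering 1% of the image therefore needs a compressive ratio of at least $\delta_{\rm DT}(0.1)^2\approx0.108$. Unstructured measurements need only $\delta_{\rm DT}(0.01)\approx0.061$.

The modewise conditions are not sufficient in general. Take $\rho_k=1/2$ and $\delta_k=\delta_{\rm DT}(1/2)\approx0.831$, so that $l\approx0.663$ and $b=\omega(l)$. As $x_1=x_2\to1$, the numerator of (4) minus its denominator tends to

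$$\omega(l)^2+2l\,\omega(l)\,\omega'(l)-\omega(l^2)\approx0.11>0.$$

Hence $\Gamma>1$ on a neighborhood of this point, including points where both modewise conditions hold strictly.

### 3.3 A checkerboard texture

Split each of two modes into halves, and let $S$ consist of the two diagonal cells. Let $D_k$ be the diagonal matrix with value $1$ on the first half and $-1$ on the second. For generic $h_k\in\ker A_k$, the vector

$$D_1h_1\otimes h_2+h_1\otimes D_2h_2$$

is nonzero, lies in $\ker A$ and is supported on $S$. Thus $\lambda_*=1$ for every allocation. Unstructured measurements recover the same anomaly at any ratio above $\delta_{\rm DT}(1/2)$.

## 4 Conclusion

We located the recovery transition of KronCSSD for every order, allocation and cell pattern. There are two contributions. (i) Formula (2) extends the Donoho–Tanner law to fixed supports and inhomogeneous sensing subspaces. (ii) For Kronecker sensing, the formula gives a single critical ratio for each allocation, determined by the shape of the anomaly. Anomalies of constant sign and overlapping anomaly bases remain open.

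## 5 Appendices

We write $\operatorname{clip}_z(x)=\max(-z,\min(x,z))$ and $\operatorname{soft}_z(x)=x-\operatorname{clip}_z(x)$. Scalar functions act entrywise, and cell-indexed quantities are identified with members of $\mathcal D$. The vector $g$ is standard Gaussian in $\mathbb R^N$.

### Appendix A. Proof of Theorem 2.1

Let $\mathcal A$ consist of the matrix sequences that can be approximated arbitrarily well, in $\limsup_N\|\cdot\|$, by polynomials in $\Pi$ and members of $\mathcal D$. It is an algebra closed under transposition. By the Weierstrass theorem, it contains the inverses of its uniformly positive definite members. By (R1), each $X\in\mathcal A$ is the sum of a unique $\Delta(X)\in\mathcal D$ and a flat sequence.

We use two lemmas, proved in Appendices D and E.

**Lemma 5.1.** *Let $M=M^\top=1_TM1_T$ and $H=1_TH1_S$ be flat members of $\mathcal A$. Put $h_\alpha=\Delta(HH^\top)_\alpha$ and $\nu_{\alpha\beta}=\Delta(M1_{I_\beta}M)_\alpha$. Consider*

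$$u^0=\tau_01_Tg,\qquad u^{t+1}=H\chi(g)+Mf^t(u^t),$$

*where $\tau_0\in\mathcal D$ is nonnegative. The functions $\chi$ and $f^t_\alpha$ are odd. Either they are all polynomials, or they are all $C^2$ with bounded first and second derivatives. Define*

$$\tau_{t+1,\alpha}^2=h_\alpha\mathbb E\chi(Z)^2+\sum_\beta\nu_{\alpha\beta}\,\mathbb Ef^t_\beta(\tau_{t,\beta}Z)^2,$$

*and assume $\mathbb E(f_\alpha^t)'(\tau_{t,\alpha}Z)=0$ for all $t,\alpha$.*

*Then, along every sequence of indices $i\in I_\alpha\subset T$, the vector $(u^1_i,\dots,u_i^t)$ converges in law and in moments to a centered Gaussian vector $(U_\alpha^1,\dots,U_\alpha^t)$. Its variances are $\tau_{1,\alpha}^2,\dots,\tau_{t,\alpha}^2$, and for $s,t\ge1$,*

$$\mathbb EU_\alpha^{t+1}U_\alpha^{s+1}=h_\alpha\mathbb E\chi(Z)^2+\sum_\beta\nu_{\alpha\beta}\,\mathbb Ef_\beta^t(U_\beta^t)f_\beta^s(U_\beta^s).\tag{5}$$

∎

**Lemma 5.2.** *Under (R3), there is $c_0>0$ with the following property. Fix $K,\vartheta>0$. If the maps $e:\mathbb R^N\to\mathbb R^T$ are odd and $K$-Lipschitz, and*

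$$\limsup_N\max_i\Pr(|e_i(g)|>\vartheta/2)<c_0(\vartheta/K)^4,$$

*then $\mathbb E\big(\operatorname{dist}_\infty(e(g),L_0)-2\vartheta\big)_+\to0$.* ∎

*Step 1: weighted operators.* Fix $w$, and let $W=\operatorname{diag}(w)$, extended by zero on $S$. Pad $\Pi_{SS}^{-1}$ with zeros. The following matrices belong to $\mathcal A$:

$$P=\Pi-\Pi\,\Pi_{SS}^{-1}\Pi,\qquad P_w=W^{1/2}P(PWP+I-P)^{-1}PW^{1/2},$$

$$H=(I-P_w)W^{1/2}\Pi\,\Pi_{SS}^{-1}.$$

Here $P_w$ is the projection onto $W^{1/2}L_0$. We have $P_wH=0$ and

$$\{W^{1/2}v:v\in L,\ v_S=b\}=Hb+\operatorname{range}P_w.\tag{6}$$

Thus $\ell_i(w)=(P_w)_{ii}$ and $Q_N(w)=\|H\|_F^2/N$, so the required limits exist.

The variational definition of leverage and (R3) give $\ell_\alpha\ge c\,w_\alpha/\max w$. Applied to the complement of $L_0$ in $\mathbb R^T$ with weights $1/w$, they give $1-\ell_\alpha\ge c\min w/w_\alpha$.

Put $M=P_w-\Delta(P_w)$. Both $M$ and $H$ are flat, the latter because its diagonal vanishes. From $P_w^2=P_w$ we get

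$$\sum_\alpha\pi_\alpha\nu_{\alpha\beta}=\pi_\beta\ell_\beta(1-\ell_\beta),\qquad\text{and also}\qquad\sum_\alpha\pi_\alpha h_\alpha=Q(w).\tag{7}$$

All these limits are continuous in $w$, since $P_w$ and $H$ are locally Lipschitz in $w$, uniformly in $N$.

*Step 2: scalar equations.* Let $\Pr(|Z|>z_\alpha)=\ell_\alpha$. Set $\psi^0_\alpha=\operatorname{clip}_{z_\alpha}/(1-\ell_\alpha)$ and $\chi^0=\operatorname{sign}$.

For $\varepsilon>0$, let $\chi^\varepsilon(x)=\tanh(x/\varepsilon)/\mathbb E|\tanh(Z/\varepsilon)|$. To define $\psi_\alpha^\varepsilon$, convolve $\operatorname{clip}_{z_\alpha+2\varepsilon}$ with an even smooth density supported in $[-\varepsilon,\varepsilon]$, and normalize so that $\mathbb E(\psi_\alpha^\varepsilon)'(Z)=1$. Before normalization, the derivative lies in $[0,1]$ and has mean greater than $1-\ell_\alpha$. Hence $\mathbb E(\psi^\varepsilon_\alpha)'(Z)^2<1/(1-\ell_\alpha)$. Also $\psi_\alpha^\varepsilon\to\psi_\alpha^0$ uniformly as $\varepsilon\to0$.

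Put $\bar f^\varepsilon_\alpha(x)=(\psi^\varepsilon_\alpha(x)-x)/\ell_\alpha$. Its derivative has Gaussian mean zero, and for $\varepsilon>0$,

$$\varrho:=\max_\alpha\ \ell_\alpha(1-\ell_\alpha)\,\mathbb E(\bar f_\alpha^\varepsilon)'(Z)^2<1.\tag{8}$$

At $\varepsilon=0$, the identities $\mathbb EZ\psi^0_\alpha(Z)=1$ and $\mathbb E\operatorname{clip}_z(Z)^2=1-\ell-2z\varphi(z)+z^2\ell$ give

$$1-\ell_\alpha(1-\ell_\alpha)\,\mathbb E\bar f_\alpha^0(Z)^2=\frac{z_\alpha^2\,\omega(\ell_\alpha)}{(1-\ell_\alpha)^2}>0.\tag{9}$$

Consider the linear system

$$\tau_\alpha^2=h_\alpha\mathbb E\chi^\varepsilon(Z)^2+\sum_\beta\nu_{\alpha\beta}\,\mathbb E\bar f_\beta^\varepsilon(Z)^2\,\tau_\beta^2.\tag{10}$$

By (7)–(9) and the Gaussian Poincaré inequality, its nonnegative matrix is a strict contraction on $\ell^1(\pi)$ for every $\varepsilon\ge0$. It therefore has a unique nonnegative solution $\tau^\varepsilon$, which is continuous in $(\varepsilon,w)$. Define

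$$\gamma_\alpha(w)=\frac{z_\alpha\tau_\alpha^0}{(1-\ell_\alpha)\sqrt{w_\alpha}},\qquad\mu_\alpha=\pi_\alpha w_\alpha\omega(\ell_\alpha),\qquad\Sigma(w)=\sum_\alpha\mu_\alpha.$$

Summing (10) against $\pi_\alpha$ at $\varepsilon=0$, and using (7) and (9), gives the key identity

$$\sum_\alpha\mu_\alpha\gamma_\alpha^2=Q(w).\tag{11}$$

*Step 3: the iteration.* Fix $\varepsilon>0$ and suppress it in the notation. Apply Lemma 5.1 with $\tau_0=\tau$ and $f^t_\alpha(u)=f_\alpha(u)=\tau_\alpha\bar f_\alpha(u/\tau_\alpha)$. Take $f_\alpha=0$ if $\tau_\alpha=0$. By (10), $\tau_t=\tau$ for all $t$.

If $U,U'$ are centered and jointly Gaussian with variance $\tau_\alpha^2$, then

$$\mathbb E(f_\alpha(U)-f_\alpha(U'))^2\le\mathbb E\bar f_\alpha'(Z)^2\ \mathbb E(U-U')^2.$$

This follows from the Hermite expansion and the inequality $1-x^k\le k(1-x)$ on $[-1,1]$. Equations (5), (7) and (8) now give $\mathbb E(U_\alpha^{t+1}-U_\alpha^t)^2\le C\varrho^t$.

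Define

$$v^t=H\chi(g)+P_wf(u^t)=\tau\psi(u^t/\tau)+e^t,\qquad e^t=u^{t+1}-u^t.\tag{12}$$

On cells with $\tau_\alpha=0$, read the term $\tau\psi(u^t/\tau)$ as zero and $e^t$ as $u^{t+1}$. The map $e^t$ is odd and $C^t$-Lipschitz in $g$. Its entries have centered Gaussian limits of variance at most $C\varrho^t$.

*Step 4: lower bound.* The vector

$$x^t=v^t-f(u^t)=H\chi(g)-(I-P_w)f(u^t)$$

is orthogonal to the range of $P_w$. Realize $\xi$ as $\operatorname{sign}(g_S)$. By (6),

$$\mathcal N(\xi)\,\|W^{1/2}x^t\|_1\ge\langle x^t,H\xi\rangle=\langle x^t,v^t\rangle+\langle x^t,H(\xi-\chi(g))\rangle.\tag{13}$$

Let $N\to\infty$, then $t\to\infty$, then $\varepsilon\to0$. On $I_\alpha$, the pair $(v_i^t,x_i^t)$ converges in law and in second moments to

$$\tau_\alpha^0\big(\psi_\alpha^0(Z),\ \operatorname{soft}_{z_\alpha}(Z)/\ell_\alpha\big).$$

The second entry has absolute mean $\sqrt{w_\alpha}\gamma_\alpha\omega(\ell_\alpha)$. Where it is nonzero, the first entry has the same sign and has magnitude $\sqrt{w_\alpha}\gamma_\alpha$.

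By the Poincaré inequality, $\langle x^t,v^t\rangle$ and $\|W^{1/2}x^t\|_1$ have variance $O(N)$. After division by $N$, they therefore tend to $\sum\mu_\alpha\gamma_\alpha^2$ and $\sum\mu_\alpha\gamma_\alpha$. The last term of (13), divided by $N$, vanishes in the same limits by Cauchy–Schwarz.

If $Q(w)>0$, then (11) and Cauchy–Schwarz give, in probability,

$$\liminf\mathcal N(\xi)\ge\frac{\sum\mu_\alpha\gamma_\alpha^2}{\sum\mu_\alpha\gamma_\alpha}\ge\sqrt{\frac{Q(w)}{\Sigma(w)}}.$$

Since $w$ is arbitrary, $\liminf\mathcal N(\xi)\ge\sqrt\Gamma$.

*Step 5: upper bound.* By (6) and (12),

$$\mathcal N(\chi(g_S))\le\gamma^\varepsilon+\operatorname{dist}_\infty(W^{-1/2}e^t,L_0),\qquad\gamma^\varepsilon:=\max_\alpha\frac{\tau_\alpha\|\psi_\alpha\|_\infty}{\sqrt{w_\alpha}}.$$

Fix $\vartheta>0$. The limiting probability that an entry of $W^{-1/2}e^t$ exceeds $\vartheta/2$ in magnitude is at most $2\exp(-c\vartheta^2\varrho^{-t})$. This decays faster than any exponential in $t$, so Lemma 5.2 applies for a large fixed $t$. Hence

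$$\mathbb E\big(\mathcal N(\chi(g_S))-\gamma^\varepsilon-2\vartheta\big)_+\to0.$$

The function $\mathcal N$ is convex and $\mathbb E[\chi(g_S)\mid\xi]=\xi$. By Jensen's inequality, the same limit holds with $\xi$ in place of $\chi(g_S)$. Letting $\vartheta,\varepsilon\to0$ gives $\limsup\mathcal N(\xi)\le\max_\alpha\gamma_\alpha(w)$ in probability.

*Step 6: choice of the weight.* A cell of largest weight has $\ell_\alpha\ge c$, so $\Sigma(w)\ge c\max w$. Since $Q(w)\le Q(1)\max w$, we have $\Gamma<\infty$.

For small $\eta>0$, let $\mathcal W=\{w:w_\alpha\ge\eta,\ \sum w_\alpha=1\}$. Kakutani's fixed-point theorem gives $w\in\mathcal W$ that maximizes $w'\mapsto\sum w'_\alpha\gamma_\alpha(w)$ over $\mathcal W$. For this $w$, we have $w_\alpha=\eta$ whenever $\gamma_\alpha$ is not maximal. By (11),

$$\max_\alpha\gamma_\alpha^2\cdot(\Sigma(w)-\eta)\le Q(w)\le\Gamma\,\Sigma(w).$$

Here $\Sigma(w)\ge c$ uniformly in $\eta$. Letting $\eta\to0$ in Step 5 completes the proof. ∎

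### Appendix B. Proof of Theorem 2.2

Let $\Pi^0$ and $P^0$ be the projections $\Pi$ and $P$ in the absence of a background. Then $\Pi^0$ is a Kronecker product of independent Haar-distributed projections. With probability tending to one, the nonzero singular values of $A$ lie in $[c,C]$, so that $c\Pi^0\preceq A^\top A\preceq C\Pi^0$.

*Part (i).* Fix $\varepsilon>0$, and let $R$ be the spectral projection of $\Pi^0_{SS}$ onto $[0,\varepsilon]$. Because of the atom, $R$ has rank at least $2cN$ with probability tending to one, where $c$ does not depend on $\varepsilon$. Chebyshev's inequality then gives $\|R\xi\|_2^2\ge cN$ with probability tending to one. Every $v\in L$ with $v_S=\xi$ satisfies

$$\|R\xi\|_2^2=\langle\Pi^0R\xi,v\rangle\le\sqrt\varepsilon\,\|R\xi\|_2\|v\|_2.$$

Hence $\|v\|_2^2\ge cN/\varepsilon$ and $\mathcal N(\xi)^2\ge c/\varepsilon-1$.

*Part (ii).* The following lemma is proved in Appendix F.

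**Lemma 5.3.** *Let $\delta$ be interior to $\mathcal I$. With probability tending to one, $\Pi^0_{SS}\succeq cI$ and the average of $P^0_{ii}$ over each cell of $T$ is at least $c$.* ∎

Let $\zeta$ be smooth, compactly supported and equal to $1/x$ on $[c,1]$. Let $X$ be any fixed polynomial in $\Pi^0$, $\zeta(\Pi^0_{SS})$ and members of $\mathcal D$. On the event of Lemma 5.3, $P^0$ has this form.

The law of $X$ is invariant under conjugation by modewise signed permutations that preserve the classes. Hence $\mathbb EX$ is diagonal and constant on cells, and $\mathbb EX_{ji}X_{j'i}=0$ for $j\ne j'$. The latter identity gives

$$\mathbb E\|U^\top Xe_i\|_2^2\le C\max_j\|U^\top e_j\|_2^2.$$

In operator norm, $X$ is a Lipschitz function of the Haar rotations that define $\Pi^0$. A 1-Lipschitz function on $\prod_kSO(n_k)$ deviates from its mean by $x$ with probability at most $2e^{-cnx^2}$ (Meckes, 2019, Chapter 5). Take union bounds over the entries and over a net of the unit sphere of $\mathbb R^r$. With probability tending to one,

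$$\max_{i,j}|(X-\mathbb EX)_{ij}|\le C\sqrt{\frac{\log n}n},\qquad\max_i\|U^\top Xe_i\|_2^2\le\frac C{\log^2N},\qquad\|U^\top(X-\mathbb EX)U\|=o(1).\tag{14}$$

For a word in $\Pi^0$ and cell projections, the trace factors over the modes. Each normalized factor converges, by the asymptotic freeness of a Haar projection from the class projections. Together with (14), Lemma 5.3 and $P^0_{ii}\le\Pi^0_{ii}\to\prod_k\delta_k<1$, this verifies (R1)–(R3) in probability when there is no background.

Now include the background. By (14) and Definition 2.2,

$$U^\top\Pi^0U\succeq U^\top P^0U\succeq cI.\tag{15}$$

The projections are

$$\Pi=\Pi^0-\Pi^0U(U^\top\Pi^0U)^{-1}U^\top\Pi^0,\qquad P=P^0-P^0U(U^\top P^0U)^{-1}U^\top P^0.$$

A word containing a correction term has the form $X^\top UYU^\top X'$, with $X,X'$ as above and $\|Y\|\le C$. By (14), its entries are $O(\log^{-2}N)$. Thus (R1) and (R3) hold with unchanged limits.

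For (R2), let $v\in\operatorname{row}(A)$ satisfy $v_S=b$ and $\|v\|_2\le C\|b\|_2$. Subtracting $P^0U(U^\top P^0U)^{-1}U^\top v$ produces such a vector in $L$, with a larger $C$. This implies (R2).

Every subsequence now has a further subsequence along which $L$ is almost surely regular. Theorem 2.1 gives (ii).

*Part (iii).* We may omit the background. Adding rows enlarges $L_0$ and so increases every $\omega(\ell_\alpha(w))$. It remains to show $Q_{\lambda\delta}(w)\le Q_\delta(w)/\lambda$.

Take $p_k'\sim\lambda p_k$ rows in mode $k$. For each choice of $p_k$ of these rows in every mode, let $E$ map $b$ to its extension of least $w$-norm in the resulting row space. Set $E=0$ when $\Pi^0_{SS}\succeq cI$ fails. Then $E$ is bounded, and $1_TE$ has mean zero by sign symmetry.

Let $\bar E$ be the average over all choices. It maps into the larger row space. Its $S$-block is a multiple of the identity, and the multiple tends to one in probability.

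In the decomposition of Hoeffding (1948), averaging multiplies the variance of the component of order $(j_1,\dots,j_d)\ne0$ by

$$\prod_k\binom{p_k}{j_k}\Big/\binom{p_k'}{j_k}\le\max_k\frac{p_k}{p_k'}.$$

Therefore $\mathbb E\|W^{1/2}\bar E\|_F^2\le(\lambda^{-1}+o(1))\,\mathbb E\|W^{1/2}E\|_F^2$. Dividing by $N$ proves the claim. ∎

### Appendix C. Proof of Theorem 2.3

*Part (i).* Theorem 2.2(iii) gives $\Gamma(\delta)<1$. So, with probability tending to one, some $v\in L$ has $v_S=\xi$ and $\|v_T\|_\infty\le\gamma$ for a constant $\gamma<1$.

Put $h=\hat a-a$ and $u=B\hat\theta-m$. Feasibility gives $\|\Pi^0(h+u)\|_2\le C\epsilon_1$, and hence $\|\Pi h\|_2\le C\epsilon_1$. Optimality gives

$$0\ge\|\hat a\|_1-\|a\|_1\ge\langle v,\Pi h\rangle+(1-\gamma)\|h_T\|_1.$$

Thus $\|h_T\|_1\le C\sqrt N\epsilon_1$. By (R2), $\|h_S\|_2\le C(\|\Pi h\|_2+\|h_T\|_2)$. By (15), $\|u\|_2\le C(\epsilon_1+\|h\|_2)$.

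*Part (ii).* If $\delta\notin\mathcal I$, apply Theorem 2.2(i). Otherwise, every $\lambda'\delta^0$ with $\lambda<\lambda'<\lambda_*$ is interior to $\mathcal I$ and has $\Gamma\ge1$. Theorem 2.2(iii) makes this inequality strict. Hence $\mathcal N(\xi)>1$ at $\lambda'$ with probability tending to one. Deleting rows can only increase $\mathcal N(\xi)$. Since the feasible anomalies form the set $a+L^\perp$, the true pair is not optimal. ∎

### Appendix D. Proof of Lemma 5.1

Let $g'$ be an independent copy of $g$. We use the following terms.

- The *odd fields* form the smallest class of random vectors that contains $g,g'$ and is closed under sums, multiplication by members of $\mathcal A$, and entrywise products of three members.
- An *even field* is a diagonal matrix that is a finite sum of members of $\mathcal D$ and entrywise products of two odd fields.
- A *tame field* is a uniformly bounded random diagonal matrix $F$ such that, for all $q<\infty$ and $\varepsilon>0$, some even field $\tilde F$ has $\limsup_N\max_i\|F_{ii}-\tilde F_{ii}\|_{L^q}\le\varepsilon$.
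- An even or tame field is *centered* if $\|\mathbb EF\|\to0$.

The even fields and the tame fields are each closed under sums and products. The next lemma is proved in Appendix G.

**Lemma 5.4.** *Let $Y=X_0F_1X_1\cdots F_kX_k$, where $X_j\in\mathcal A$ and the fields $F_j$ are all even or all tame.*

*(i) In the even case, $\mathbb EY\in\mathcal A$.*

*(ii) In the tame case, for every $\varepsilon>0$ the fields can be replaced by even fields so that the new product $\tilde Y$ has $\limsup_N\max_i\mathbb E\|(Y-\tilde Y)e_i\|_2^2\le\varepsilon$.*

*(iii) If all $X_j$ are flat and all $F_j$ are centered, then $\max_i\mathbb EY_{ii}^2\to0$.* ∎

By (i) and approximation, each even or tame field $F$ has a limiting mean $\overline F\in\mathcal D$.

*Step 1: products of words.* A *word* of length $l\ge1$ is a product $Y=X_1F_1\cdots X_lF_l$ with flat $X_j\in\mathcal A$ and centered $F_1,\dots,F_{l-1}$. Let $Y,Y'$ be words whose fields are all even or all tame. We claim that the diagonal entries of $YY'^\top$ converge in $L^2$, uniformly, to those of some $\kappa(Y,Y')\in\mathcal D$. The limit is zero if the lengths differ, and

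$$\kappa(XFY,X'F'Y')=\Delta\big(X\,\overline{FF'}\,\kappa(Y,Y')\,X'^\top\big),\tag{16}$$

with $\kappa=I$ for two empty words.

To see this, split the middle field of $YY'^\top$ into its limiting mean $D$ and a centered field. Then split $X_lDX_{l'}'^\top$ into its $\Delta$-part and a flat part. The centered and flat parts contribute nothing, by Lemma 5.4(iii). The remaining term involves two words, each shorter by one.

Repeat this reduction. If the words end together, a member of $\mathcal D$ remains, and it satisfies (16). Otherwise a single word remains, and its diagonal vanishes by Lemma 5.4(iii). All moments are bounded, by boundedness of the fields or by hypercontractivity, so the convergence holds in $L^2$.

*Step 2: Gaussian limits.* Put $g_\sigma=\sigma g+\sqrt{1-\sigma^2}\,g'$. We use the Gaussian covariance identity

$$\operatorname{Cov}(V(g),V'(g))=\int_0^1\mathbb E\langle\nabla V(g),\nabla V'(g_\sigma)\rangle\,d\sigma.\tag{17}$$

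All iterates are odd in $g$ and so have mean zero. Let $F^t=\operatorname{diag}(f^t)'(u^t)$. The Jacobians $J^t$ of the iterates satisfy

$$J^0=\tau_01_T,\qquad J^{t+1}=H\operatorname{diag}\chi'(g)+MF^tJ^t.$$

Suppose that $F^0,\dots,F^t$ are centered, and are all even or all tame. Then $J^1,\dots,J^{t+1}$ are sums of words. By Step 1, the diagonal of $J^{t+1}(g)J^{s+1}(g_\sigma)^\top$ converges in $L^2$ to a deterministic limit $k^{t+1,s+1}(\sigma)\in\mathcal D$, and likewise for earlier times. For $1\le s\le t$, (16) gives

$$k_\alpha^{t+1,s+1}=h_\alpha\mathbb E\chi'(g_1)\chi'(g_{\sigma,1})+\sum_\beta\nu_{\alpha\beta}\,\overline{F^t(g)F^s(g_\sigma)}_\beta\,k_\beta^{t,s}.$$

The same formula holds for $s=t=0$, where the cross terms vanish because $S\cap T=\emptyset$. Integrate in $\sigma$, and apply (17) to the entries of $u$, of $\chi(g)$ and of $f(u)$. This yields (5) and the stated variances.

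Let $V$ be a fixed linear combination of $u_i^1,\dots,u_i^{t+1}$, with limiting variance $\varsigma^2$. Since the inner products of the gradients have deterministic limits, (17) gives

$$\mathbb EVe^{\mathrm ixV}=\mathrm ix\big(\varsigma^2\,\mathbb Ee^{\mathrm ixV}+o(1)\big),$$

with the $o(1)$ uniform in $x$. Solving this differential equation shows that $V\to N(0,\varsigma^2)$ in law. Moments converge by Gaussian concentration or by hypercontractivity.

In particular, $\|\mathbb EF^{t+1}\|\to0$. This closes the induction in the polynomial case. In the smooth case, it remains to prove that the $F^t$ are tame. The field $\chi'(g)$ is tame because polynomials are dense in Gaussian $L^q$.

*Step 3: tameness.* We add the following statement to the induction.

$(\mathrm P_t)$ For every $\varepsilon>0$, there is a polynomial iteration $\tilde u$ that satisfies the hypotheses of the lemma, with $\tilde u^0=u^0$, $\|\chi(Z)-\tilde\chi(Z)\|_{L^2}\le\varepsilon$ and $\limsup_N\max_i\|u_i^t-\tilde u_i^t\|_{L^2}\le\varepsilon$.

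Statement $(\mathrm P_0)$ is immediate. Statement $(\mathrm P_t)$ implies that $F^t$ is tame. Indeed, $(f^t)'$ is bounded and Lipschitz, so $u^t$ may be replaced by $\tilde u^t$. The entries of $\tilde u^t$ converge with all moments to Gaussian variables, so the even function $(f^t)'$ may then be replaced by an even polynomial.

Assume $(\mathrm P_0),\dots,(\mathrm P_t)$, and take $\tilde u$ from $(\mathrm P_t)$. Then $|\tilde\tau_{t,\alpha}-\tau_{t,\alpha}|\le\varepsilon$. The first Hermite coefficient of $f_\alpha^t(\tilde\tau_{t,\alpha}Z)$ is therefore $O(\varepsilon)$. Remove it and truncate the Hermite series. This gives an admissible odd polynomial $\tilde f_\alpha^t$, taken to be zero if $\tilde\tau_{t,\alpha}=0$, such that

$$\limsup_N\ N^{-1}\,\mathbb E\|u^{t+1}-\tilde u^{t+1}\|_2^2\le C\varepsilon^2.\tag{18}$$

Express $\mathbb E(u_i^{t+1}-\tilde u_i^{t+1})^2$ by (17). By Lemma 5.4(ii), applied to transposes, the rows of $J^{t+1}$ are approximated by rows of sums of products with even fields. By Lemma 5.4(i), the integrand then has a limit that depends only on $\sigma$ and on the cell of $i$. By dominated convergence, the integral has a limit that depends only on the cell. Inequality (18) bounds this limit by $C\varepsilon^2/\pi_\alpha$. This proves $(\mathrm P_{t+1})$. ∎

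### Appendix E. Proof of Lemma 5.2

On $\mathbb R^T$, let $R=I-P\operatorname{diag}(P)^{-1}$. Then $x-Rx\in L_0$ for all $x$. By (R3), $\|R\|\le C_0$ with $C_0\ge1$, and the entries of $R$ are bounded by $\mu=C\log^{-2}N$.

Set $\vartheta_k=2^{-k}\vartheta$, $e^0=e$ and $e^{k+1}=R\operatorname{soft}_{\vartheta_k}(e^k)$. Modulo $L_0$, we have $e^k=\operatorname{clip}_{\vartheta_k}(e^k)+e^{k+1}$. Hence, for every $k$,

$$\operatorname{dist}_\infty(e,L_0)\le2\vartheta+\|e^{k+1}\|_\infty.$$

Each map $e^k/\vartheta_k$ is odd and $\Lambda_k$-Lipschitz, where $\Lambda_k=(2C_0)^kK/\vartheta$. Put

$$\eta_k=\max_i\Pr(|e_i^k|>\vartheta_k/2),\qquad V_i=\Big(\sum_jR_{ij}^2\min\big\{1,(2|e_j^k|/\vartheta_k-1)_+\big\}^2\Big)^{1/2}.$$

The chain rule gives $\|\nabla e_i^{k+1}\|_2\le\vartheta_k\Lambda_kV_i$. Moreover, $V_i$ is $2\mu\Lambda_k$-Lipschitz and $\mathbb EV_i\le C_0\sqrt{\eta_k}$.

For $q\ge2$, Gaussian functions satisfy $\|V-\mathbb EV\|_{L^q}\le C\sqrt q\,\big\|\|\nabla V\|_2\big\|_{L^q}$. Applying this first to $V_i$ and then to $e_i^{k+1}$ gives

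$$\|e_i^{k+1}/\vartheta_k\|_{L^q}\le C\big(\sqrt{q\eta_k}\,\Lambda_k+q\mu\Lambda_k^2\big).\tag{19}$$

Take $q=4$ and use Markov's inequality. For a constant $C_1$ depending only on $C_0$, the numbers $y_k=C_1\Lambda_k^4\eta_k$ satisfy

$$y_{k+1}\le\max\{y_k^2,\ C_1^2\mu^4\Lambda_k^{12}\}.$$

Choose $c_0=1/(2C_1)$, so that $y_0\le1/2$ for large $N$. Let $k$ be the least integer with $2^{-2^k}\le\log^{-4}N$. Then $\Lambda_k=(\log N)^{o(1)}$, and the recursion gives $y_k\le\log^{-4}N$.

With $q=\log N$, the right side of (19) now tends to zero. Therefore

$$\mathbb E\|e^{k+1}\|_\infty\le N^{1/q}\max_i\|e_i^{k+1}\|_{L^q}\to0.\qquad∎$$

### Appendix F. Proof of Lemma 5.3

We have $C\Pi^0\succeq A^\top A$ and $P^0_{ii}=\operatorname{dist}_2(\Pi^0e_i,\Pi^0\mathbb R^S)^2$. It therefore suffices to bound two quantities from below: the least eigenvalue of $A_S^\top A_S$, and the cell averages of $\operatorname{dist}_2(Ae_i,\operatorname{range}A_S)^2$. Deleting rows or adding columns to $A_S$ can only decrease them.

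*Step 1: the limiting operator.* Refine each mode into $J$ classes of limiting frequency $1/J$. Since $\delta$ is interior, for large $J$ there are integers $K_k\ge2$ with

$$K_k/J<\delta_k\quad\text{and}\quad\big((K_k-1)/J\big)_k\in\mathcal I.$$

After adding $o(n)$ columns, deleting rows and rescaling, $A_k$ is a $K_k\times J$ array of independent square Gaussian blocks.

By polar decomposition, each block can be coupled, within $o(1)$ in norm, to $O\phi(O'+O'^\top)$. Here $O,O'$ are independent Haar orthogonal matrices, and $\phi$ is the continuous increasing map that carries the arcsine law to the quarter-circle law. The coupling gives the two symmetric factors a common Haar eigenbasis, as in Collins and Male (2014).

We use Theorem 1.5 of C.-F. Chen et al. (2024) in the following form. Consider a polynomial of bounded degree in a fixed number of independent Haar orthogonal $n\times n$ matrices and their transposes, with matrix coefficients of dimension $n^{O(1)}$. With probability tending to one, uniformly in the coefficients, its norm is at most $1+o(1)$ times its norm at free Haar unitaries.

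Apply this to one mode at a time, conditioning on the others. The reduced $C^*$-algebra of a free group is exact, so the upper norm bounds for the remaining modes persist with coefficients in that algebra. Normalized traces converge by asymptotic freeness.

The limiting model acts by left convolution on $\ell^2(G)$, where $G$ is a product of $d$ free groups. Each block becomes $u\phi(u'+u'^*)$, with its own two generators $u,u'$. Let $\mathsf A_\alpha$ be the limiting block column of cell $\alpha$, and let $\mathsf A=(\mathsf A_\alpha)_{I_\alpha\subset S}$. Applying the norm bound to $CI-A_S^\top A_S$ shows that a lower bound on $\mathsf A^*\mathsf A$ transfers to $A_S^\top A_S$.

*Step 2: a spectral gap.* We use a partition argument in the manner of Powers (1975). For $j\in\prod_k[K_k]$, let $\mathsf A^j$ be obtained from $\mathsf A$ by deleting block row $j_k$ in each mode $k$. Its entries are supported on the subgroup $G_j$ generated by the remaining block rows. By the choice of $K_k$, the spectral law of $\mathsf A^{j*}\mathsf A^j$ has no atom at zero. In particular, $\mathsf A^j$ is injective.

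Let $E_j\subset G$ consist of the elements whose $k$th reduced word begins with a letter from block row $j_k$, for every $k$. Count the empty word with row 1. The sets $E_j$ partition $G$, and $xE_j\cap E_j=\emptyset$ for $x\in G_j\setminus\{1\}$.

Put $X_j=\varepsilon(\varepsilon+\mathsf A^{j*}\mathsf A^j)^{-1}$. Only the coefficient of the group identity survives in $1_{E_j}X_j1_{E_j}$. That coefficient is a positive semidefinite scalar matrix. Its trace $\eta(\varepsilon)$ tends to zero with $\varepsilon$, because there is no atom at zero. Hence

$$\|1_{E_j}f\|^2\le\|1_{E_j}X_j1_{E_j}\|\,\langle f,X_j^{-1}f\rangle\le\eta(\varepsilon)\big(\|f\|^2+\varepsilon^{-1}\|\mathsf Af\|^2\big).$$

Sum over $j$, and choose $\varepsilon$ with $\eta(\varepsilon)\prod_kK_k\le1/2$. This gives $\mathsf A^*\mathsf A\succeq\varepsilon I$.

*Step 3: positive leverage.* Let $e$ be the point mass at the identity of $G$, and let $I_\beta\subset T$. By Step 2 and trace convergence, the average of $\operatorname{dist}_2(Ae_i,\operatorname{range}A_S)^2$ over $I_\beta$ tends to $\operatorname{dist}(\mathsf A_\beta e,\operatorname{range}\mathsf A)^2$. The range is closed, so it suffices to rule out $\mathsf Af=\mathsf A_\beta e$.

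If this equation holds, then $\mathsf A^jf$ is supported on $G_j$. The operator $\mathsf A^j$ is injective and commutes with $1_{G_j}$, so $f$ is supported on $G_j$. Since $\bigcap_jG_j=\{1\}$, the vector $\mathsf A_\beta e$ is a scalar combination of the $\mathsf A_\alpha e$ with $I_\alpha\subset S$. But these vectors and $\mathsf A_\beta e$ are nonzero and have pairwise disjoint supports, as their first letters show. This is a contradiction. ∎

### Appendix G. Proof of Lemma 5.4

A *diagram* is a finite connected multigraph $G$ with terminals $x,y$, possibly equal, such that all degrees of $G^+=G+xy$ are even. Each edge $e$ of $G$ has an orientation $(e^-,e^+)$ and a label $X_e\in\mathcal A$. The matrix of the diagram is

$$Y(G)_{ij}=\sum_{\substack{\iota:V(G)\to[N]\\ \iota(x)=i,\ \iota(y)=j}}\ \prod_e(X_e)_{\iota(e^-)\iota(e^+)}.$$

General bounds for such sums are due to Mingo and Speicher (2012). Call a sequence *null* if its operator norm tends to zero. Null sequences belong to $\mathcal A$.

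**Lemma 5.5.** *We have $Y(G)\in\mathcal A$. It is null if some label is null, or if some edge with a flat label lies in no two-edge cut of $G^+$.* ∎

*Proof.* We use induction on the number of edges. All cuts of $G^+$ have even size.

First suppose that $G^+$ has no two-edge cut, and fix an edge $e$ of $G$. Every partition of the vertices into $k\ge2$ parts is crossed by at least $2k$ edges of $G^+$, and so by at least $2k-2$ edges of $G-e$. By the theorem of Nash-Williams (1961) and Tutte (1961), this condition gives two edge-disjoint spanning trees of $G-e$.

Consider the sum defining $p^\top Y(G)q$. Bound the factor of $e$ by its largest entry, and the other factors outside the trees by constants. Apply Cauchy–Schwarz, placing $p$ with one tree and $q$ with the other. Summing each tree from its leaves gives

$$\|Y(G)\|\le C\max_{i,j}|(X_e)_{ij}|.$$

Each label may therefore be replaced by $\Delta(X_e)$ with a null error. The resulting matrix lies in $\mathcal D$, and it vanishes if some label was flat.

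Now suppose that $\{f,f'\}$ is a cut of $G^+$. Both sides are connected, since all cuts are even. If $f'=xy$, the two sides are smaller diagrams and $Y(G)=Y(G_1)X_fY(G_2)$, with suitable orientations. Otherwise, the side without the terminals is a smaller diagram $G_2$. Replace $f$, $G_2$ and $f'$ by a single edge with label $X_fY(G_2)X_{f'}$, which gives another smaller diagram.

In both cases, two-edge cuts of the smaller diagrams lift to two-edge cuts of $G^+$. The induction hypothesis gives both assertions. ∎

*Part (i).* Each monomial of an odd field is a rooted tree with Gaussian variables at its leaves. Its root has odd degree, and its other non-leaf vertices have even degree. In a monomial of an even field, the root has even degree too. Wick's formula joins the leaves in pairs by identity edges. Hence $\mathbb EY$ is a finite sum of diagram matrices, and Lemma 5.5 applies.

*Part (ii).* Replace the fields from right to left. When $F_j$ is reached, the vector $v$ to its right is a polynomial of some fixed degree $D$, and $\mathbb E\|v\|_2^2$ is bounded by (i). Hypercontractivity gives

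$$\mathbb E\|(F_j-\tilde F_j)v\|_2^2\le3^D\max_i\|(F_j-\tilde F_j)_{ii}\|_{L^4}^2\ \mathbb E\|v\|_2^2.$$

The factors to its left are bounded, so choosing $\tilde F_j$ accurately enough makes the error as small as desired. If $F_j$ is centered, then $\tilde F_j$ can be chosen centered.

*Part (iii).* By the proof of (ii), we may assume that the fields are even. The case $k=0$ is immediate.

Each Wick diagram for $\mathbb EY_{ii}^2$ consists of two cycles through the root, with attached trees whose leaves are paired. Let $j_0,\dots,j_k$ be the vertices of the first cycle. Here $j_0$ is the root and $j_s$ carries $F_s$.

Fix a nonempty set of the $F_s$, and sum over all terms in which each of these fields is paired only within itself. This amounts to replacing them by the null matrices $\mathbb EF_s$, so the sum is null by Lemma 5.5. By inclusion–exclusion, we may keep only the terms in which no $F_s$ is paired entirely within itself. In such a term, every $j_s$ with $s\ge1$ is *linked* to another vertex of the first cycle, by a path that avoids the edges of that cycle.

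Choose linked vertices $j_s,j_t$ with $s<t$ and $t-s$ minimal. Suppose that the edge $j_sj_{s+1}$ lies in a two-edge cut. The other edge of the cut is also on the cycle, so the cut separates two arcs with no link between them. Since $j_t$ is on the side of $j_s$, the arc containing $j_{s+1}$ lies within $\{j_{s+1},\dots,j_{t-1}\}$. The vertex $j_{s+1}$ must be linked within this arc, which contradicts minimality.

The flat edge $j_sj_{s+1}$ thus lies in no two-edge cut. By Lemma 5.5, the diagram is null. ∎

### Appendix H. Proof of Corollary 3.1

Since $A_S$ is the Kronecker product of two tall Gaussian matrices, $\delta$ is interior to $\mathcal I$. By Theorem 2.2, we may omit the background. Use the weights $w_1$ on $S_1\times S_2^c$, $w_2$ on $S_1^c\times S_2$, and $1$ on $S_1^c\times S_2^c$.

Write $\operatorname{row}(A_k)=V_k\oplus Z_k$ orthogonally, where $Z_k$ consists of the vectors that vanish on $S_k$. The four tensor products of these spaces are orthogonal on each cell, and hence in every weighted inner product. The space $L_0$ is the sum of the three products other than $V_1\otimes V_2$.

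We need three standard one-dimensional limits.

(i) The leverage of $Z_k$ on $S_k^c$ tends to $l_k$, by symmetry and a dimension count.

(ii) The extension in $V_k$ of a coordinate vector of $\mathbb R^{S_k}$ has average squared norm on $S_k^c$ tending to $b_k$. This is the limit of the inverse matrix-beta mean $(n_k-p_k)/(p_k-|S_k|-1)$.

(iii) Give $S_k$ the weight $w_k$ and $S_k^c$ the weight $1$. By the Marchenko–Pastur equation, the limiting leverages $x_k,y_k$ of $\operatorname{row}(A_k)$ on these two sets have odds in the ratio $w_k$ and have average $\delta_k$. The weighted leverages of $V_k$ are then $x_k$ and $y_k-l_k$.

Extensions of least weighted norm lie in $V_1\otimes V_2$. Therefore

$$Q(w)=\rho_1\rho_2(w_1b_2+w_2b_1+b_1b_2).$$

Leverages multiply over tensor products and add over orthogonal sums. On the three cells of $T$, they equal $x_1l_2$, $x_2l_1$ and $y_1l_2+y_2l_1-l_1l_2$. Substitute these values into (2), and divide the numerator and denominator by $(1-\rho_1)(1-\rho_2)$. This gives (4). ∎
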